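# Unbiased Wagering Mechanisms: A Characterization and a Tight Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Brier betting mechanism of Lambert et al. (2015), risk-neutral Bayesian players can have a reporting bias of order $1/m$ when there are $m$ participants. We determine how far this can be improved. We construct a budget-balanced mechanism in which a player's bias is *exactly zero*, under any information structure, provided she cannot hold more than half of the pot. For players with immutable beliefs it is individually rational and sybilproof. Where nobody holds more than half of the pot, it is the only continuous, anonymous, homogeneous and unbiased mechanism in which splitting a bet amounts to wagering weakly less, up to the choice of scoring rule. We then prove a tight lower bound for all continuous, anonymous, homogeneous mechanisms that are strictly truthful for immutable beliefs. Over markets in which no share exceeds $1/m$, three normalized worst-case quantities sum to at least $1/m$: the bias in the odds of a best response, the outcome-by-outcome gain from splitting a bet, and the transfer among players who all agree. Every division of $1/m$ among the three is attained.

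**Keywords:** wagering mechanism, scoring rule, Bayesian bias, sybilproofness, matrix scaling

**JEL classification:** D47, D82, D83

## 1 Introduction

Suppose that several people stake money on their forecasts of a binary event, and that the stakes are redistributed once the outcome is known. Lambert et al. (2015), henceforth LL, single out one redistribution rule, the Brier betting mechanism, by four axioms: anonymity, proportionality, sybilproofness and homogeneity. It elicits the true forecast of a player with *immutable* beliefs, that is, one who regards the other bets as uninformative.

A Bayesian player behaves differently. Her forecast matters more when the pot is large, and the size of the pot may be correlated with the event. She therefore tilts her report toward the outcome that attracts more money. LL bound this bias by $O(1/m)$ for $m$ participants with comparable wagers. They also remark that every nontrivial wagering mechanism is biased, and they attribute this to budget balance.

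The remark is correct for a player who may turn out to be alone, since her payoff must then be zero. We show that budget balance forces no bias at all on a player who is sure to face at least as much money as she brings.

Our *fixed-exposure mechanism* reads a wager as the weight that the player wants placed on her score. It computes virtual wagers under which the Brier betting mechanism delivers these weights, and it settles all bets at the virtual wagers. It is budget balanced, anonymous, proportional and homogeneous, and nobody loses more than her wager. We prove three main results, for risk-neutral players and continuous payoff functions.

- **Zero bias (Theorem 1).** A player who cannot hold more than half of the pot reports her posterior exactly. A player with immutable beliefs expects no loss and cannot gain from false identities. A Bayesian player with share $a\le 1/2$ can gain at most a fraction $a$ of her wager from them.
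- **Uniqueness (Theorem 2).** LL require that splitting a bet be equivalent to placing one bet of the same size. Replace "the same size" by "at most the same size." Together with anonymity, homogeneity and zero bias, this forces our mechanism, up to the scoring rule, wherever nobody holds more than half of the pot.
- **A tight lower bound (Theorem 3).** Take any anonymous, homogeneous mechanism that is strictly truthful for immutable beliefs. Over markets in which all shares are at most $1/m$,
$$\text{bias}+\text{gain from splitting}+\text{transfer under agreement}\ \ge\ 1/m .$$
Each term is a worst case, normalized as in Section 6. Bias refers to the odds of a best response, and the gain from splitting is measured outcome by outcome. Every nonnegative triple with sum $1/m$ is attained.

Under LL's sybilproofness axiom the last two terms vanish. The bias of the Brier betting mechanism is then optimal in this class, including the constant. If the axiom is relaxed, the bias can be removed entirely.

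Section 2 reviews earlier work. Sections 3 and 4 define and analyze the mechanism, Section 5 characterizes it, and Section 6 proves the lower bound. Section 7 shows that the two qualifications in Theorem 1 are unavoidable, and Section 8 concludes.

## 2 Background and Related Work

The competitive scoring rules of Kilgour and Gerchak (2004) pay each forecaster her score minus the average score of the others. Witkowski et al. (2023) show that this remains truthful when other reports are correlated with the outcome. Their setting has a fixed set of forecasters and no wagers, so the source of bias studied here is absent. At equal wagers our mechanism is the Kilgour–Gerchak rule.

Lambert et al. (2008) and LL allow unequal wagers. Later work removes arbitrage (Chen et al., 2014), increases trade (Freeman et al., 2017), and introduces randomization (Chen et al., 2019). These papers treat sybilproofness as an inequality, requiring only that splitting a bet not be profitable. We use the inequality both in expectation and, as in Chen et al. (2019), outcome by outcome.

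The closest result is that of Luo et al. (2026). They obtain truthfulness under arbitrary beliefs with unequal wagers, using a leave-one-out baseline and a quadratic charge on wagers. They need no restriction on shares, but they give up budget balance and may run a bounded deficit. We keep the budget exactly balanced. We know of no earlier characterization of unbiased wagering mechanisms, and of no quantitative lower bound on bias.

Several of our tools are borrowed. Finding the virtual wagers is the problem of fitting a maximum-entropy sample of size two to given inclusion probabilities (Hájek, 1964; Chen et al., 1994). Lemma 1 is thus known, and we include a proof for completeness. The facts about scoring rules in Section 5.1 are standard (Savage, 1971; Schervish, 1989). The proof of Theorem 2 follows LL's plan of starting from equal wagers, merging players, and passing to a limit.

## 3 Fixed-Exposure Mechanism

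Let $X\in\{0,1\}$ be the outcome, and let $\mathsf E_r$ denote expectation when $X=1$ has probability $r$. A scoring rule $s(p,x)$ is *(strictly) proper* if $p=r$ (uniquely) maximizes $\mathsf E_r\,s(p,X)$ for every $r$.

Each participant $i$ places a bet $(p_i,w_i)\in[0,1]\times(0,\infty)$. Write $W=\sum_i w_i$, and call $a_i=w_i/W$ her *share*. A subscript $G$ denotes a sum over a group $G$. A *wagering mechanism* specifies, for every number $n$ of participants, net payoffs $\Pi_i(p,w,x)$ that are continuous in $(p,w)$, sum to zero, and satisfy $\Pi_i\ge -w_i$. Players are risk neutral.

We call a mechanism *regular* if it is:

- *anonymous*: permuting the bets permutes the payoffs;
- *homogeneous*: $\Pi(p,tw,x)=t\,\Pi(p,w,x)$ for all $t>0$;
- *strictly truthful for immutable beliefs*: for $n\geq2$, with all wagers and the other reports fixed, $\Pi_i$ is a strictly proper scoring rule in $p_i$.

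It is *individually rational* if $\mathsf E_{p_i}\Pi_i\ge0$ at every profile. It is *proportional* if, for every $r$, $\mathsf E_r\Pi_i$ is a nonincreasing function of $|p_i-r|$ and a nondecreasing function of each $|p_j-r|$, $j\ne i$.

A *belief* of player $i$ is a joint distribution of $X$ and the list of other bets, whose length may be random. A mechanism is *unbiased up to share $\tau$* if, for every wager and every belief under which $a_i\le\tau$ surely, the unique optimal report is $\Pr(X=1)$. Our uniqueness and impossibility results use only beliefs with finite support. Our constructions work for all beliefs.

A mechanism is *reducible* if for every wager vector $w$ and every nonempty proper group $G$ there is a number $u\in(0,w_G]$ with the following property. Whenever all members of $G$ report the same $p$, every outsider's payoff is what it would be if $G$ were replaced by the single bet $(p,u)$. LL's sybilproofness axiom is the case $u=w_G$, which we call *exact sybilproofness*.

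We consider payoffs of the form
$$\Pi_i=\sum_{j\ne i}c_{ij}(w)\,\big(s(p_i,x)-s(p_j,x)\big),\qquad c_{ij}=c_{ji}\ge0. \tag{1}$$
The row sum $\sum_{j\neq i}c_{ij}$ is player $i$'s *exposure*. The Brier betting mechanism $\Pi^B$ uses the Brier score $s(p,x)=1-(p-x)^2$ and $c_{ij}=w_iw_j/W$. Its exposure $w_i(1-a_i)$ depends on the other wagers, and this causes the bias.

Call $w$ *interior* if all shares are below $1/2$, which requires $n\ge3$. The *fixed-exposure matrix* $c(w)$ is defined in two cases.

- If $w$ is interior, find *virtual wagers* $v_i>0$, with sum $V$, such that
$$v_i\,(1-v_i/V)=w_i\quad\text{for all }i, \tag{2}$$
and set $c_{ij}=v_iv_j/V$.
- Otherwise some player $J$ is *dominant*, meaning that $w_J\ge W/2$. Set $c_{Jj}=c_{jJ}=w_j$ for $j\ne J$, and set all other entries to zero.

In both cases player $i$'s exposure is $\min\{w_i,W-w_i\}$. For example, wagers $(2,3,3)$ have virtual wagers $(5/2,5,5)$, so $c_{12}=c_{13}=1$ and $c_{23}=2$. The *fixed-exposure mechanism* $\Pi^E$ is (1) with this matrix and the Brier score.

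**Theorem 1.** *The fixed-exposure mechanism is well defined and has the following properties.*

*(a) It is a regular wagering mechanism, and it is individually rational, proportional and reducible.*

*(b) It is unbiased up to share $1/2$. More generally, if a player assigns probability $\delta<1$ to the event $a_i>1/2$, her optimal report is within $\delta/(1-\delta)$ of $\Pr(X=1)$.*

*(c) Fix the other bets and a probability $r$. Under $\mathsf E_r$, no collection of bets with total wager at most $\bar w$ earns more than the single bet $(r,\bar w)$.*

*(d) Let $G$ be a collection of bets with $a_G\le1/2$ and wager-weighted mean report $\bar p$. In each outcome, $G$ earns at most $a_Gw_G$ more than the single bet $(\bar p,w_G)$ would.*

In LL's Bayesian model, a player either abstains or wagers an amount in $[W^L,W^H]$, and she enjoys utility $U_i$ from participating.

**Corollary 1.** *Suppose that at least $1+W^H/W^L$ players have $U_i>W^L$. For every information structure, and in every Bayes–Nash equilibrium of $\Pi^E$, all participants report their posteriors exactly.*

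Indeed, those players always participate. Every participant therefore faces opposing wagers of at least $W^H$, and part (b) applies. Part (b) also covers the uninformed player in LL's three-player example. She reports $42/85$ under $\Pi^B$. Against the same bets she reports her posterior $1/2$ under $\Pi^E$.

## 4 Construction of the Fixed-Exposure Mechanism

We need three facts about the matrix: it exists, it is consistent with merging, and it is monotone. The first is proved in the Appendix.

**Lemma 1.** *For $n\ge3$, the map $v\mapsto w$ in (2) is a diffeomorphism from $(0,\infty)^n$ onto the set of interior vectors. For every $n$, the matrix $c(w)$ is continuous on $(0,\infty)^n$.*

To *merge* a group $G$ in a matrix is to replace it by one player, whose entry with each outsider $j$ is $\sum_{k\in G}c_{kj}$. Entries between outsiders are unchanged.

**Lemma 2.** *Let $G$ be a nonempty proper group, and let $u=\sum_{k\in G,\,j\notin G}c_{kj}(w)$. Merging $G$ in $c(w)$ yields $c(u,w_{-G})$. Moreover,*
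$$w_G(1-a_G)\le u\le w_G .$$

**Proof of Lemma 2:** No exposure exceeds its wager, so $u\le w_G$.

Suppose that $w$ is interior. The merged matrix is the product matrix of the virtual wagers $(v_G,v_{-G})$, and its row sums are $(u,w_{-G})$. If at least three players remain, it equals $c(u,w_{-G})$ by Lemma 1. If two remain, both wagers and the single entry equal $u$, as required. Since $yz/(y+z)$ increases in both arguments and $v_i\ge w_i$,
$$u=\frac{v_G(V-v_G)}{V}\ge\frac{w_G(W-w_G)}{W}=w_G(1-a_G).$$

Now suppose that $J$ is dominant. If $J\notin G$, then $u=w_G$ and $J$ remains dominant. If $J\in G$, then $u=W-w_G\ge w_G(1-a_G)$ and the merged player is dominant. In either case the matrices agree by definition. □

**Lemma 3.** *With the other wagers fixed, each $c_{ij}(w)$ is nondecreasing in $w_i$.*

**Proof of Lemma 3:** When $i$ is dominant, $c_{ij}=w_j$. When another player is dominant, $c_{ij}$ is $w_i$ or $0$. By continuity, it remains to treat the open interval of values of $w_i$ for which $w$ is interior.

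On that interval $c_{jk}=y_jy_k$, where $y=v/\sqrt V$. Put $z=v/V$ and $\xi_j=\partial\log y_j/\partial w_i$, so that $\partial c_{jk}/\partial w_i=c_{jk}(\xi_j+\xi_k)$. For $j\ne i$ the $j$th row sum is constant, hence
$$\sum_{k\ne j}z_k(\xi_j+\xi_k)=0. \tag{3}$$
Equivalently, $(1-2z_j)\xi_j=-\sum_kz_k\xi_k$. The right side is the same for all $j\ne i$.

Let $J$ maximize $z_j$ over $j\neq i$. For $k\notin\{i,J\}$ we have $z_k\le z_J$ and $z_k+z_J<1$. Hence $1-2z_k$ is positive and at least $|1-2z_J|$. It follows that $|\xi_k|\le|\xi_J|$.

If $\xi_J\le0$, then $\xi_J+\xi_k\le0$ and $\xi_k\ge\xi_J$ for all such $k$. Equation (3) for row $J$ gives $\xi_i+\xi_J\ge0$, and therefore $\xi_i+\xi_k\ge0$ as well. This is the claim. If $\xi_J>0$, the same argument with signs reversed makes every $\partial c_{ij}/\partial w_i$ nonpositive. That is impossible, because these derivatives sum to $1$. □

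**Proof of Theorem 1:** (a) Payoffs sum to zero because $c$ is symmetric. They are at least $-w_i$ because scores lie in $[0,1]$ and exposures are at most wagers. Continuity, anonymity and homogeneity follow from Lemma 1 and the definition of $c$. The identity
$$\mathsf E_r\Pi_i=\sum_{j\ne i}c_{ij}\big((p_j-r)^2-(p_i-r)^2\big)$$
gives strict truthfulness, individual rationality and proportionality. Lemma 2 gives reducibility.

(b) Suppose a payoff has the form $g\,s(p_i,X)$ plus terms free of $p_i$, where $s$ is the Brier score, $g\ge0$ is random and $\mathsf E g>0$. The unique optimal report is then
$$p_i=\mathsf E[gX]/\mathsf E[g]. \tag{4}$$
Here $g=w_i(1-\zeta)$ with $0\le\zeta\le\mathbb 1\{a_i>1/2\}$. Writing $r=\Pr(X=1)$, we get
$$|p_i-r|=\frac{|\mathsf E[\zeta(X-r)]|}{1-\mathsf E\zeta}\le\frac{\delta}{1-\delta}.$$

(c) Without outsiders every collection earns zero, so assume there are some. Let $C_j(t)$ be the entry between outsider $j$ and a single bet with wager $t$. Transfers within the collection $G$ cancel. By Lemmas 2 and 3, its expected payoff is
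$$\sum_{k\in G,\,j\notin G}c_{kj}\big((p_j-r)^2-(p_k-r)^2\big)\le\sum_jC_j(u)(p_j-r)^2\le\sum_jC_j(\bar w)(p_j-r)^2 .$$
The last expression is the expected payoff of $(r,\bar w)$.

(d) Put $d_k=\sum_{j\notin G}c_{kj}\le w_k$. The single bet has exposure $w_G$, so the advantage of $G$ over it is
$$\Big[\sum_{k\in G}d_k\,s(p_k,x)-w_G\,s(\bar p,x)\Big]+\sum_{j\notin G}\big(C_j(w_G)-C_j(u)\big)s(p_j,x).$$
The bracket is nonpositive because $s$ is nonnegative and concave in the report. By Lemmas 3 and 2, the remaining sum is at most $w_G-u\le a_Gw_G$. □

## 5 Axiomatic Approach

Many symmetric matrices have the right row sums, and an unbiased mechanism need not have the form (1) at all. Reducibility removes this freedom.

**Theorem 2.** *Let $\Pi$ be a regular, reducible wagering mechanism that is unbiased up to share $1/2$. There is a continuous strictly proper scoring rule $s$ with values in $[0,1]$ such that, whenever all shares are at most $1/2$, $\Pi$ is given by (1) with the fixed-exposure matrix. Conversely, for each such $s$, this formula defines a wagering mechanism with these properties.*

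Neither differentiability nor proportionality is assumed. We first show that zero bias isolates a single scoring rule. We then treat equal wagers, and finally general wagers.

### 5.1 The Payoffs of an Unbiased Mechanism

Let $S$ be a proper scoring rule and let $p<q$. Put $\Delta=S(q,1)-S(p,1)$ and $d=S(p,0)-S(q,0)$. Properness at $p$ and at $q$ gives
$$p\Delta\le(1-p)d,\qquad q\Delta\ge(1-q)d. \tag{5}$$
Hence $d,\Delta\ge0$, and both are positive if $S$ is strictly proper.

The bounds (5) confine $\Delta$ to an interval of length $d(1/p-1/q)$ when $p>0$. Summing over finer and finer partitions shows that $S(\cdot,0)$ determines the increments of $S(\cdot,1)$ on $(0,1]$. If $S$ is continuous, $S(\cdot,0)$ therefore determines $S(\cdot,1)$ up to a constant. The same holds with the outcomes exchanged.

**Lemma 4.** *If a regular mechanism is unbiased up to share $\tau\in(0,1)$, there is a continuous strictly proper $s$ such that $\Pi_i-w_is(p_i,x)$ does not depend on $p_i$ whenever $a_i\le\tau$.*

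**Proof of Lemma 4:** By anonymity and homogeneity, it suffices to consider one player with wager $1$. Let $e$ and $f$ be two lists of other bets that leave her a share of at most $\tau$. Let $S_e$ and $S_f$ be her payoffs against them, viewed as scoring rules.

Consider beliefs under which she faces $e$ if $X=1$ and $f$ if $X=0$. Unbiasedness says that the rule with components $S_e(\cdot,1)$ and $S_f(\cdot,0)$ is proper. This rule shares one component with $S_f$ and the other with $S_e$. Thus $S_e(\cdot,x)-S_f(\cdot,x)$ is constant for each $x$. Fix $f$ and take $s=S_f$. □

### 5.2 Equal Wagers

**Lemma 5.** *Under the hypotheses of Theorem 2, and with $s$ from Lemma 4, the payoffs of $N\ge4$ players who each wager $\epsilon$ are given by (1) with all entries equal to $\epsilon/(N-1)$.*

**Proof of Lemma 5:** By Lemma 4 and anonymity, $\Pi_i=\epsilon\,s(p_i,x)+h(p_{-i},x)$, where $h$ is symmetric in the reports.

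Apply reducibility to $\{1,2\}$. The merged wager satisfies $u\le2\epsilon\le(N-2)\epsilon$, so Lemma 4 applies to the merged player. By budget balance her payoff equals $\Pi_1+\Pi_2$ at $p_1=p_2=p$. Therefore
$$2\epsilon\,s(p,x)+2h(p,p_3,\dots,p_N,x)-u\,s(p,x)$$
does not depend on $p$. Put $\lambda=\epsilon-u/2$. By symmetry, $h(p_{-i},x)=t(x)-\lambda\sum_{j\ne i}s(p_j,x)$ for some function $t$.

Budget balance now reads
$$\big(\epsilon-(N-1)\lambda\big)\sum_is(p_i,x)+Nt(x)=0.$$
Since $s(\cdot,x)$ is not constant, $\lambda=\epsilon/(N-1)$ and $t=0$. □

### 5.3 General Wagers

**Proof of Theorem 2:** For the converse, Lemmas 1 and 2 apply to any $s$. Player $i$'s payoff is $\min\{w_i,W-w_i\}\,s(p_i,x)$ plus terms free of $p_i$, which gives strict truthfulness and unbiasedness.

For necessity, let $s$ be given by Lemma 4. Let $w$ be an interior vector whose virtual wagers $v$ are rational. Choose positive integers $n_i$ proportional to $v_i$, with sum $N$. After scaling them up, we may assume that $N\ge4$ and that $n_jn_k\ge N$ for all $j\ne k$. Put $\lambda=V/N^2$ and $\epsilon=(N-1)\lambda$.

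Start with $N$ bets of size $\epsilon$, divided into blocks of sizes $n_1,\dots,n_n$. We merge each block into one player, absorbing one original bet at a time. We claim that the following holds at every stage:

> Payoffs are given by (1) for the correspondingly merged matrix $c'$, and each wager equals its row sum in $c'$.

Lemma 5 establishes the claim at the start. Suppose that it holds at some stage, and merge a player $A$ with an original bet $B$ from the same block. Reducibility supplies a merged wager $u\le w_A+w_B$. The outsiders' payoffs are given by the newly merged matrix, and by budget balance so is the payoff of the merged player. The outsiders' row sums are unchanged, while hers is
$$g=w_A+w_B-2c'_{AB}.$$
We must show that $u=g$.

The outsiders' total wager is $g$ plus the sum of $c'$ over ordered pairs of outsiders. Since $n\ge3$, there are two other blocks $j,k$, and they contribute $2\lambda n_jn_k\ge2\epsilon$ to that sum. Also $c'_{AB}\le w_B=\epsilon$. The outsiders therefore wager at least
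$$g+2\epsilon\ge w_A+w_B\ge u.$$
So the merged player's share is at most $1/2$. By Lemma 4, $(g-u)s(p,x)$ does not depend on $p$. Hence $u=g$, and the claim is proved.

At the end the entries are $\lambda n_in_j=v_iv_j/V$, and the wagers are $w$. This proves the formula at $w$. For $n\ge3$, Lemma 1 shows that such vectors are dense among those with all shares at most $1/2$, and continuity extends the formula to all of them.

For $n=2$ the two wagers are equal, say to $\epsilon$. Lemma 4 and budget balance give $\Pi_1=\epsilon\,(s(p_1,x)-s(p_2,x))+t(x)$, and anonymity gives $t=0$. Finally, $\Pi_1\ge-\epsilon$ shows that each $s(\cdot,x)$ varies by at most $1$. Adding a function of $x$, which does not affect (1), puts $s$ in $[0,1]$. □

## 6 The Price of Removing the Bias

Fix an integer $m\ge2$. Call a profile *diffuse* if all its shares are at most $1/m$, and write $o(p)=p/(1-p)$ for the odds. We attach four quantities to a regular mechanism. Suprema range over diffuse profiles and their players.

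- The *stake* $\kappa$ is the supremum, per unit wagered, of the gain from reporting $1$ instead of $0$ when $x=1$. It sets the scale of the payoffs and equals $1$ for $\Pi^B$ and $\Pi^E$.
- The *bias* $b$ is the least number in $[0,1)$ with the following property. For every wager, and every finitely supported belief on diffuse profiles with $r=\Pr(X=1)\in(0,1)$, some optimal report $p$ satisfies
$$(1-b)\,o(r)\le o(p)\le o(r)/(1-b).$$
If there is no such number, $b=1$.
- The *splitting gain* $\sigma$ is the supremum, per unit wagered, of the gain in either outcome from dividing a bet into several bets with the same report and the same total wager.
- The *transfer under agreement* $\phi$ is the supremum of $\mathsf E_q\Pi_i/w_i$ over profiles in which everyone makes the same report $q$.

All four are nonnegative, and $\kappa>0$. Individual rationality and budget balance together imply $\phi=0$.

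**Theorem 3.** *Every regular wagering mechanism with $b<1$ has a finite stake and satisfies*
$$b+\frac{\sigma}{\kappa}+\frac{\phi}{\kappa}\ \ge\ \frac1m .$$
*Conversely, every nonnegative triple with sum $1/m$ equals $(b,\sigma/\kappa,\phi/\kappa)$ for some regular, proportional mechanism with $\kappa=1-1/m$.*

**Corollary 2.** *Every regular, exactly sybilproof mechanism has $b\ge1/m$. The Brier betting mechanism has $b=1/m$.*

**Proof of Corollary 2:** Exact sybilproofness and budget balance give $\sigma=0$. A unanimous profile with rational wagers can be split into identical bets, each of which earns zero by anonymity. Hence $\phi=0$ by continuity, and Theorem 3 applies. For $\Pi^B$, the exposure per unit wagered lies in $[1-1/m,1]$, so (4) gives $b\le1/m$. □

### 6.1 The Lower Bound

The first step shows that a small bias makes the gain from a correct report nearly the same at all diffuse profiles.

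**Lemma 6.** *If $b<1$, then $\kappa$ is finite. At every diffuse profile, the gain per unit wagered from reporting $1$ instead of $0$ when $x=1$ is at least $(1-b)\kappa$.*

**Proof of Lemma 6:** Normalize the player's wager to $1$. Let $e,f$ be two lists of other bets that make the profile diffuse, with payoffs $S_e,S_f$. Consider the belief under which she faces $(e,X=1)$ with probability $r$ and $(f,X=0)$ otherwise. Let $p(r)$ be an optimal report as in the definition of $b$. Then $p(r)\to0$ as $r\to0$, and $p(r)\to1$ as $r\to1$.

The rule with components $S_e(p(r),1)$ and $S_f(p(r),0)$ is proper in $r\in(0,1)$. For $r<r'$, put $d=S_f(p(r),0)-S_f(p(r'),0)$. By (5), $d\ge0$ and
$$S_e(p(r'),1)-S_e(p(r),1)\ge d/o(r').$$
Since $S_f(\cdot,0)$ is strictly decreasing, $p(r)\le p(r')$. Applying (5) to $S_f$ gives
$$S_f(p(r'),1)-S_f(p(r),1)\le \frac{d}{o(p(r))}\le\frac{d}{(1-b)\,o(r)} .$$

Fix $\eta>0$. Combine these two bounds, and sum over consecutive points of the grid $o(r)=(1+\eta)^k$, $k\in\mathbb Z$. By continuity,
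$$S_e(1,1)-S_e(0,1)\ge\frac{1-b}{1+\eta}\,\big(S_f(1,1)-S_f(0,1)\big).$$
Let $\eta\to0$ and take the supremum over $f$. □

**Proof of Theorem 3, lower bound:** Fix an integer $K\ge1$. Take $N=m(K+1)$ players with unit wagers, and let $x=1$. When $k$ players report $0$ and the rest report $1$, let $-L_k$ be the payoff of each mistaken player. By anonymity and budget balance, each correct player receives $kL_k/(N-k)$.

Let $1\le k\le K+1$, and consider a single player who wagers $k$ against $N-k$ correct unit bets. This profile is diffuse. If she reports $1$, everyone agrees and she earns at most $\phi$ per unit. By Lemma 6, she earns at most $\phi-(1-b)\kappa$ per unit if she reports $0$. Splitting her bet into $k$ unit bets adds at most $\sigma$ per unit. Thus
$$L_k\ge\ell:=(1-b)\kappa-\phi-\sigma\qquad(1\le k\le K+1).$$

Now start with $K$ mistaken unit bets, and let one correct player change her report to $0$. Her payoff falls by at most $\kappa$, so
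$$\kappa\ \ge\ \frac{K L_K}{N-K}+L_{K+1}\ \ge\ \frac{N}{N-K}\,\ell .$$
Letting $K\to\infty$ gives $\ell\le\kappa(1-1/m)$, which is the desired inequality. □

### 6.2 Attaining the Bound

The mechanism $\Pi^B$ incurs only bias, and $\Pi^E$ incurs only a splitting gain. The third extreme is obtained by slightly favoring large bets. For $\tau\in(0,1)$, let $\rho(a)=\min\{1,(1-\tau)/(1-a)\}$, with $\rho(1)=1$. Using the Brier score, define the *handicap mechanism*
$$\Pi^H_i=w_i\Big(\rho(a_i)\,s(p_i,x)-\sum_ja_j\,\rho(a_j)\,s(p_j,x)\Big).$$

**Proposition 1.** *The handicap mechanism is a regular, proportional wagering mechanism that is unbiased up to share $\tau$. In no outcome does a collection $G$ of bets earn more than the single bet $(\bar p,w_G)$. If all reports agree, then $\Pi_i^H\le(1-\tau)a_iw_i$.*

**Proof of Proposition 1:** The payoffs are continuous, anonymous and homogeneous, and they sum to zero. They are at least $-w_i$ because $\rho s\in[0,1]$. The coefficient of player $i$'s own score is $w_i\min\{1-a_i,1-\tau\}$, and the other scores have negative coefficients. This gives strict truthfulness, proportionality and unbiasedness.

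A collection $G$ earns
$$(1-a_G)\sum_{k\in G}w_k\,\rho(a_k)\,s(p_k,x)-w_G\sum_{j\notin G}a_j\,\rho(a_j)\,s(p_j,x).$$
Since $\rho$ is nondecreasing and $s$ is nonnegative and concave, the first sum is at most $w_G\,\rho(a_G)\,s(\bar p,x)$. Substituting this bound gives the payoff of the single bet.

Finally, $\rho\ge1-\tau$. When everyone reports $q$, this yields
$$\Pi_i^H/w_i\le s(q,x)\big[(1-\tau)-(1-a_i)(1-\tau)\big]\le(1-\tau)a_i. \qquad\square$$

The bet $(\bar p,w_G)$ does not depend on what others do, so false identities are useless in $\Pi^H$ under every belief. The mechanism gives up individual rationality instead.

**Proof of Theorem 3, attainment:** Let $\alpha,\beta,\gamma\ge0$ sum to one. Take $\tau=1/m$ and
$$\Pi=(1-1/m)\,(\alpha\Pi^B+\beta\Pi^E)+\gamma\Pi^H .$$
This is a regular, proportional wagering mechanism. On diffuse profiles, the coefficient of a player's own score is $w_i(1-1/m)(1-\alpha a_i)$. Hence $\kappa=1-1/m$, and (4) gives $b\le\alpha/m$.

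Recall that $\Pi^B$ has $\sigma=\phi=0$. Theorem 1 and Proposition 1 then give $\sigma/\kappa\le\beta/m$ and $\phi/\kappa\le\gamma/m$. The lower bound forces equality in all three. □

### 6.3 Common Priors

The bias $b$ concerns best responses at given wagers. It is not defined through equilibria with endogenous entry. Two observations connect it to common-prior models in which wagers are part of the players' types.

First, the beliefs involved are consistent with a common prior and truthful opponents. By continuity, $b$ is unchanged if opposing reports are restricted to $(0,1)$. Given such a belief, let it describe an event of small probability $\eta$ that player $i$ observes. On this event each opponent observes only a signal naming her own bet $(q,w)$. For each such signal, add a state in which that opponent receives it, everyone else learns the state, and the profile is diffuse. Divide the remaining probability equally among the added states. For small $\eta$, the probability of $X=1$ in each added state can be chosen to make that opponent's posterior exactly $q$. Bets are constant within each added state, so her gain from misreporting vanishes with $\eta$.

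Second, for proportional mechanisms that are twice continuously differentiable in the reports, the bias appears in exact equilibrium. By Lemma 1 and Proposition 1 of LL, such a payoff equals $-g_i(w)(p_i-x)^2$ plus terms free of $p_i$. By (4), $1-b$ is the ratio of the infimum to the supremum of $g_i(w)/w_i$ over diffuse profiles. Let $X$ be a fair coin observed by everyone except $i$. Let the opposing wagers nearly attain the supremum when $X=1$ and the infimum when $X=0$. Player $i$'s equilibrium report is then arbitrarily close to $1/(2-b)$, which exceeds her posterior by at least $b/4$.

## 7 Discussion

### 7.1 Two Limits of Individually Rational Mechanisms

Theorem 1 has two qualifications. A player who may hold most of the pot can be biased, and a Bayesian player may profit slightly from false identities. Neither can be removed while keeping individual rationality.

**Proposition 2.** *Let $\Pi$ be regular, individually rational, and unbiased up to share $\tau\in(0,1)$.*

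*(a) Necessarily $\tau\le1/2$.*

*(b) There is a constant $C>0$, depending on $\Pi$, with the following property. For every integer $M\ge2/\tau$, there is a belief involving $M$ or $2M+1$ opposing unit bets under which two unit bets together earn $C/(M+1)$ in expectation, while no single bet of size at most $2$ has positive expected payoff.*

**Proof of Proposition 2:** Take $s$ from Lemma 4. The function $\Gamma(q)=\mathsf E_q\,s(q,X)$ is strictly convex. When everyone reports $q$, individual rationality and budget balance give $\mathsf E_q\Pi_i=0$ for all $i$.

(a) Suppose $\tau>1/2$, and let two players wager $\tau$ and $1-\tau$. Lemma 4 applies to both, so
$$\Pi_1=\tau s(p_1,x)-(1-\tau)s(p_2,x)+t(x)$$
for some function $t$. Then $(2\tau-1)\Gamma(q)+\mathsf E_q\,t(X)=0$ for all $q$, contradicting strict convexity.

(b) Let a player with wager $w_i$ and share at most $\tau$ face opponents who all report $q$. By Lemma 4 her payoff is $w_i\big(s(p,x)-s(q,x)\big)+t(q,x)$, where $\mathsf E_q\,t(q,X)=0$. Individual rationality requires
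$$w_i\big[\Gamma(p)-\mathsf E_p\,s(q,X)\big]+\mathsf E_p\,t(q,X)\ge0\quad\text{for all }p.$$
If $\Gamma$ is differentiable at $q\in(0,1)$, the bracket is negligible compared with $|p-q|$ as $p\to q$. The affine function $p\mapsto\mathsf E_p\,t(q,X)$ must then vanish identically. Such $q$ are dense, so $t\equiv0$ by continuity.

Next take $M+2$ unit bets with report $q$, and put $\Delta=s(p,x)-s(q,x)$. Moving one report to $p$ gives that bet $\Delta$ and each other bet $-\Delta/(M+1)$. Moving a second report to $p$ adds $\Delta$ to the second bet's payoff. By anonymity, the pair then earns $2\Delta M/(M+1)$.

Let $X$ be a fair coin, and define
$$A=\mathsf E\,s(X,X)-\Gamma(1/2)>0,\qquad B=\Gamma(1/2)-\mathsf E\,s(1-X,X)>0.$$
Independently of $X$, let there be $M$ opponents who report $X$ with probability $B/(A+B)$. Otherwise let there be $2M+1$ opponents who report $1-X$.

The best report for a single bet is $1/2$, and it earns zero in expectation. With $C=AB/(A+B)$, two unit bets that report $1/2$ earn
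$$2C\Big(\frac{2M+1}{2M+2}-\frac{M}{M+1}\Big)=\frac{C}{M+1}. \qquad\square$$

For the Brier score, $C=3/16$. The bound in Theorem 1(d) thus has the right order even when the player may reoptimize her report and reduce her wager.

### 7.2 Other Statistics

The fixed-exposure matrix depends only on wagers. It can therefore be combined in (1) with any $[0,1]$-valued strictly proper score for a mean, a quantile, or a distribution over many outcomes. Budget balance, the bound on losses, individual rationality, reducibility, unbiasedness up to share $1/2$ and Theorem 1(c) carry over. Their proofs use only properness, the range of the score, and Lemmas 1–3. We have proved Theorems 2 and 3 only for binary events.

## 8 Conclusion

A self-financed market can elicit exact Bayesian posteriors with unequal wagers, as long as no player can hold most of the pot. The bias of order $1/m$ found by LL is the cost of exact sybilproofness, and under that axiom no regular mechanism improves on theirs. A designer who relaxes the axiom can exchange the bias for a gain from splitting or for a transfer among players who agree. Theorem 3 shows that the best possible rate of exchange is exactly one for one.

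## References

X.-H. Chen, A.P. Dempster, and J.S. Liu. Weighted finite population sampling to maximize entropy. *Biometrika*, 81(3):457–469, 1994.

Y. Chen, N.R. Devanur, D.M. Pennock, and J.W. Vaughan. Removing arbitrage from wagering mechanisms. In *ACM Conference on Economics and Computation*, 2014.

Y. Chen, Y. Liu, and J. Wang. Randomized wagering mechanisms. In *AAAI Conference on Artificial Intelligence*, 2019. arXiv:1809.04136.

R. Freeman, D.M. Pennock, and J.W. Vaughan. The double clinching auction for wagering. In *ACM Conference on Economics and Computation*, 2017.

J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35(4):1491–1523, 1964.

D.M. Kilgour and Y. Gerchak. Elicitation of probabilities using competitive scoring rules. *Decision Analysis*, 1(2):108–113, 2004.

N.S. Lambert, J. Langford, J. Wortman, Y. Chen, D.M. Reeves, Y. Shoham, and D.M. Pennock. Self-financed wagering mechanisms for forecasting. In *ACM Conference on Electronic Commerce*, 2008.

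N.S. Lambert, J. Langford, J.W. Vaughan, Y. Chen, D.M. Reeves, Y. Shoham, and D.M. Pennock. An axiomatic characterization of wagering mechanisms. *Journal of Economic Theory*, 156:389–416, 2015.

Y. Luo, D.M. Pennock, and X. Wang. Decentralized aggregation of LLM predictions via wagering mechanisms. arXiv:2607.04389, 2026.

L.J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.

M.J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17(4):1856–1879, 1989.

J. Witkowski, R. Freeman, J.W. Vaughan, D.M. Pennock, and A. Krause. Incentive-compatible forecasting competitions. *Management Science*, 69(3):1354–1374, 2023.

## Appendix: Proof of Lemma 1

Let $n\ge3$. If $w$ is obtained from $v$ by (2), then
$$W-2w_i=\sum_{j\ne k,\ \ j,k\ne i}c_{jk}>0, \tag{6}$$
so $w$ is interior.

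The change of variables $y=v/\sqrt V$ is a diffeomorphism of the positive orthant, with inverse $v=y\sum_jy_j$. Put $y_i=e^{t_i}$. Equation (2) then says that $t$ is a critical point of
$$\Phi(t)=\sum_{i<j}e^{t_i+t_j}-\sum_iw_it_i .$$
The Hessian of $\Phi$ is the quadratic form $\sum_{i<j}e^{t_i+t_j}(\xi_i+\xi_j)^2$, which is positive definite for $n\ge3$. So there is at most one critical point, and by the inverse function theorem it depends smoothly on $w$.

For existence, let $w$ be interior. Since $\Phi$ is convex, it suffices to show that it tends to infinity along every ray from the origin. Consider a direction $\xi\ne0$. If some $\xi_i+\xi_j>0$ with $i\ne j$, an exponential term dominates.

Otherwise, let $\xi_1$ be the largest coordinate. If $\xi_1\le0$, then $\sum_iw_i\xi_i<0$. If $\xi_1>0$, then $\xi_j\le-\xi_1$ for all $j\ne1$, and so $\sum_iw_i\xi_i\le\xi_1(2w_1-W)<0$. In both cases the linear term of $\Phi$ tends to infinity.

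It remains to check continuity. The matrix $c$ is continuous on the interior vectors, and on each closed region where a given player is dominant. Suppose that interior vectors converge to one with $w_J=W/2$. By (6), all entries not involving $J$ tend to zero. The row sums then give $c_{Jj}\to w_j$, as required. For $n=2$ we have $c_{12}=\min\{w_1,w_2\}$, and for $n=1$ there are no entries. □
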